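\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ptar}{p^{(\mathrm{tar})}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}

\title{Convex Stochastic Optimal Transport:\\
Sharp Computational Limits of Path-Integral Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harmonic Path-Integral Diffusion steers a noisy particle from a point to a Gaussian mixture in closed form when the path potential is quadratic. We study what can be computed in dimension $d$ when the potential is only convex, with curvature between $\beta_-$ and $\beta_+$. The control cost is quadratic and the terminal law is a hard constraint. Optimal \emph{paths} can always be sampled in polynomial time, but optimal \emph{control} behaves differently.

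(i) Case A: the optimal feedback is computable in randomized polynomial time if every mixture component has precision above $\sqrt{\beta_+}\coth\sqrt{\beta_+}-\sqrt{\beta_-}\coth\sqrt{\beta_-}$ by a fixed margin. Below this value, evaluating it at a worst-case time and state is NP-hard.

(ii) Case B: take a standard Gaussian target and time-dependent convex potentials of curvature at most $\beta=d^\gamma$, for any fixed $\gamma>0$. With terminal Wasserstein error at most $\sqrt{d/\beta}$, the least worst-case excess cost achievable with polynomially many queries to the potential is $(\frac14+o(1))\,d\log\beta$. It is attained by drawing an approximate destination in advance.

(iii) Case C: for the same target, all explicit convex instances of polynomial size have near-optimal controllers of polynomial size if and only if one-way functions (non-uniform, infinitely often) do not exist.
\end{abstract}

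\tableofcontents

\section{Introduction}

\subsection{Paths beyond harmonic guidance}

Guided Harmonic Path-Integral Diffusion (GH-PID), introduced by Chertkov \cite{GH}, starts from a general Stochastic Optimal Transport (SOT) problem with a hard terminal law and a soft cost on the path. That work regards the general problem as out of reach of exact solution, and replaces the cost by a moving harmonic trap. The optimal drift to a Gaussian Mixture Model (GMM) then follows from Riccati equations.

How much of this restriction is necessary? Convex potentials are the first case to settle. They describe soft walls around convex corridors, and they keep every path measure with pinned endpoints log-concave. One might expect Monte Carlo methods simply to take over from the closed forms. We show that they do so up to an explicit boundary, and we quantify the loss far beyond it.

\subsection{The problem in focus}

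We consider
\begin{equation}\label{eq:sde}
dx_t=u_t\,dt+dW_t,\qquad x_0=0\in\R^d,\qquad t\in[0,1],
\end{equation}
and the SOT problem
\begin{equation}\label{eq:sot}
J^*\doteq\min_{u:\ x_1\sim\ptar}J(u),\qquad
J(u)\doteq\E\int_0^1\Big(\tfrac12|u_t|^2+V_t(x_t)\Big)dt,
\end{equation}
with each $V_t$ convex. In navigation the noise $W$ comes from the environment and is revealed over time. Simulating a trajectory offline and controlling the particle online are therefore different tasks.

\subsection{Closed forms, learned drifts, and known barriers}

Problem \eqref{eq:sot} is linearly solvable in the sense of path-integral control \cite{DaiPra,Kappen,HPID}. Closed forms are known for quadratic potentials \cite{HPID,Teter,GH}, including matrix stiffness and linear drift \cite{LQ}. For other potentials the drift is usually learned, as in generalized Schr\"odinger bridge matching \cite{GSBM}.

Several computational barriers to diffusion methods are known. Gupta et al.\ \cite{Gupta} used one-way functions to prove that posterior sampling is hard for certain priors. Song \cite{Song} proved cryptographic hardness of score estimation. Bruna and Han \cite{BH} and Moitra, Risteski and Rohatgi \cite{MRR} studied easy and hard quadratic tilts of a given distribution. Closest in spirit, Montanari and Vu \cite{MV} exhibited a distribution that is easy to sample but whose diffusion drift is intractable, under a conjectured gap in sparse estimation. These barriers use non-log-concave data distributions. Our hard instances have a point source, a single Gaussian target and a convex cost.

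We borrow several ideas. Our curvature estimates follow Pr\'ekopa and Brascamp--Lieb \cite{BL}. Case A reduces from norm maximization over a polytope \cite{BGKL}; a sharp spectral threshold for NP-hardness is also known for Ising models \cite{GKK}. Our lower bounds on control adapt the planting of a one-way function in \cite{Gupta}, and the relative-entropy view of online generation from cryptography \cite{HRVW,ACHV}. Drawing a destination or a mixture label in advance appears in \cite{MV,Lift}.

\subsection{Contributions of this paper}

\begin{itemize}
\item \textbf{A sharp boundary for the optimal feedback.} For GMM targets, two harmonic Riccati coefficients separate polynomial time from worst-case NP-hardness. On the tractable side we solve \eqref{eq:sot} to any inverse-polynomial accuracy (Theorem~\ref{thm:A}).
\item \textbf{The price of efficient control.} For a standard Gaussian target and curvature bound $\beta=d^\gamma$, upper and lower bounds on the worst-case excess cost match, including the constant $\frac14$. The lower bound counts queries to the potential and needs no complexity assumption (Theorem~\ref{thm:B}).
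\item \textbf{An equivalence with cryptography.} Small near-optimal controllers exist for all explicit convex instances with a standard Gaussian target exactly when non-uniform one-way functions do not. Under an exponential hardness assumption for local functions, bounded curvature already forces controllers of exponential size (Theorem~\ref{thm:C}).
\end{itemize}
The results are stated in Section~\ref{sec:cases} and proved in the appendices.

\section{Convex PID: Problem Formulation}

\subsection{Instances}

For $0\le\beta_-\le\beta_+$, write $V\in\cV(\beta_-,\beta_+)$ if $V_t-\frac{\beta_-}2|x|^2$ is convex and $V_t-\frac{\beta_+}2|x|^2$ is concave for every $t$. The target is $\ptar=\sum_n\varrho_n\cN(\mu_n,\Sigma_n)$. Its \emph{precision} $\lambda$ is the smallest eigenvalue of any $\Sigma_n^{-1}$.

An instance has \emph{size at most $B$} if:
\begin{itemize}
\item $\beta_+$, all $|\nabla V_t(0)|$, $|\mu_n|$, $\|\Sigma_n^{\pm1}\|$, and the number of components are at most $B$;
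\item $[0,1]$ splits into at most $B$ intervals, on each of which $|\nabla V_t(x)-\nabla V_s(x)|\le B|t-s|(1+|x|)$.
\end{itemize}
We take $V_t(0)$ bounded and measurable. Its value affects neither the optimal drift nor $J(u)-J^*$. Algorithms know the target and these bounds. A \emph{query} at $(t,x)$ returns $V_t(x)$ and $\nabla V_t(x)$.

\subsection{Green functions and the probe density}

Let $G(t,x;t',y)$ be the Feynman--Kac kernel of $\frac12\nabla^2-V$, and put $\Phi=-\log G$. The \emph{$V$-bridge} from $(t,x)$ to $(t',y)$ is the Brownian bridge reweighted by $\exp(-\int V)$ and normalized. For $V=\frac\beta2|x|^2$ and $\tau=t'-t$,
\begin{equation}\label{eq:harm}
\begin{gathered}
\Phi^\beta=\tfrac12a(\beta,\tau)(|x|^2+|y|^2)-b(\beta,\tau)\,x\cdot y+\text{const},\\
a(\beta,\tau)=\sqrt\beta\coth(\tau\sqrt\beta),\qquad
b(\beta,\tau)=\frac{\sqrt\beta}{\sinh(\tau\sqrt\beta)},
\end{gathered}
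\end{equation}
with $a=b=1/\tau$ at $\beta=0$.

We recall the standard solution of \eqref{eq:sot} \cite{DaiPra,HPID}. With $\mathsf W$ the Wiener measure,
\begin{equation}\label{eq:value}
J^*=\min_{P:\ x_1\sim\ptar}\Big\{\KL(P\|\mathsf W)+\E_P\!\int_0^1\!V_t\,dt\Big\}
=\int\ptar(y)\log\frac{\ptar(y)}{G(0,0;1,y)}\,dy.
\end{equation}
The optimal law $P^*$ draws $y\sim\ptar$ and then a $V$-bridge to $y$. Its drift is $u^*_t=\nabla\log\psi_t$, where $\psi_t(x)$ normalizes the \emph{probe density} $\pi_{t,x}$:
\begin{equation}\label{eq:probe}
\pi_{t,x}(y)=\frac{\ptar(y)}{\psi_t(x)}\frac{G(t,x;1,y)}{G(0,0;1,y)},\qquad
u_t^*(x)=-\int\nabla_x\Phi(t,x;1,y)\,\pi_{t,x}(y)\,dy.
\end{equation}
The probe is the law of $x_1$ given $x_t=x$ under $P^*$.

\begin{proposition}\label{prop:paths}
For every instance, an algorithm running in time $\poly(d,B,1/\epsilon)$ produces a path that can be coupled to a sample of $P^*$ within uniform distance $\epsilon$, with probability at least $1-\epsilon$.
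\end{proposition}

\subsection{Controllers and their diagnostics}

A \emph{controller} has a private random seed $\rho$ and a uniform time grid of its choice. At each grid time it reads the state, computes, makes queries, and sets the control until the next grid time. It may remember its whole history. We assume $\E\int|u_t|^2dt<\infty$. Resource bounds are totals over the run and hold for every sequence of readings.

A controller is a \emph{$(\Delta,\delta)$-solution} if
\[
J(u)\le J^*+\Delta,\qquad \mathcal W_2\big(\mathrm{Law}(x_1),\ptar\big)\le\delta,
\]
where $\mathcal W_2$ is the quadratic Wasserstein distance. Let $Q$ be the joint law of the seed and the controlled path. Whenever we compare $Q$ with a path law, we give that law an independent seed. Girsanov's formula then reads
\begin{equation}\label{eq:girs}
J(u)=\KL(Q\|\mathsf W)+\E_Q\int_0^1V_t(x_t)\,dt.
\end{equation}

\paragraph{Where can difficulty come from?} Both Green functions in \eqref{eq:probe} are log-concave in $y$, but the hard constraint puts one of them in the denominator. A convex terminal \emph{penalty} would produce no denominator, and its probe would always be log-concave.

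\section{Three Cases}\label{sec:cases}

\subsection{Case A: The boundary of tractable feedback}

Define
\begin{equation}\label{eq:thr}
\lambda_t\doteq a(\beta_+,1)-a(\beta_-,1-t),\qquad 0\le t<1.
\end{equation}
This function is continuous and decreasing in $t$.

\begin{theorem}\label{thm:A}
Consider potentials in $\cV(\beta_-,\beta_+)$ and GMM targets of precision $\lambda$.
\begin{enumerate}
\item[(i)] If $\lambda>\lambda_t$, a randomized algorithm computes $u_t^*(x)$ within $\epsilon$, with probability at least $1-\epsilon$, in time polynomial in $d$, $B$, $|x|$, $1/\epsilon$, $1/(1-t)$ and $1/(\lambda-\lambda_t)$. If $\lambda>\lambda_0$, there is an $(\epsilon,\epsilon)$-solution running in time polynomial in $d$, $B$, $1/\epsilon$ and $1/(\lambda-\lambda_0)$.
\item[(ii)] Fix rational $0\le\beta_-<\beta_+$, $t\in(0,1)$ and $0<\lambda<\lambda_t$. Given $V$, $\mu$ and $x$, it is NP-hard to compute $u_t^*(x)$ within Euclidean error $1$ for the target $\cN(\mu,\lambda^{-1}I)$. This holds for time-independent potentials computable in polynomial time, with $B,|x|\le\poly(d)$.
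\end{enumerate}
\end{theorem}

Thus $\lambda_0$ is the threshold for evaluating the feedback at all times and states, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the harmonic case $\beta_-=\beta_+$, the number $-\lambda_t$ is the reweighting precision $K_t=c_t^{(-)}-a_1^{(+)}$ of \cite{GH}, and $\lambda_0=0$. In general, the backward coefficient must be evaluated at the softest curvature and the forward coefficient at the stiffest. For $\beta_-=0$ and unit-covariance Gaussian targets, the transition occurs at $\sqrt{\beta_+}\coth\sqrt{\beta_+}=2$, that is, at $\beta_+\approx3.67$.

The hard states in part (ii) are far from typical trajectories. The next two cases concern the cost actually incurred from $x_0=0$.

\subsection{Case B: The price of efficient control}

\begin{theorem}\label{thm:B}
Let $\ptar=\cN(0,I_d)$ and consider potentials in $\cV(0,\beta)$.
\begin{enumerate}
\item[(i)] There is a $\big(\frac d2\log(1+\sqrt\beta)+\epsilon,\ \epsilon\big)$-solution running in time $\poly(d,B,1/\epsilon)$.
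\item[(ii)] For all $\gamma>0$ and $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $d$ be large and $\beta=d^\gamma$. For every controller making at most $\exp(d^c)$ queries, there is a time-dependent potential of size $\poly(d)$ for which the controller is not a
\[
\Big((1-\epsilon)\frac d4\log\beta,\ \sqrt{d/\beta}\Big)\text{-solution}.
\]
Computation between queries is unrestricted.
\end{enumerate}
\end{theorem}

The controller in (i) draws the destination in advance, to a resolution of about $\beta^{-1/4}$ per coordinate. The remaining target is narrow enough for Theorem~\ref{thm:A}(i). By (ii), no controller with polynomially many queries improves on its worst-case excess at leading order. Feasibility alone is trivial here, since $u=0$ meets the terminal constraint.

\paragraph{Mechanism.} We construct a convex potential whose optimal paths \emph{announce} their destination in scrambled form. First, a small set of coordinates, the register, displays a function $F$ of part of the destination. Only afterwards do the corresponding coordinates move towards that destination. A controller must either invert $F$ or choose that part of the destination before the announcement. The second option costs its entropy. Reusing the register extends this charge to almost all coordinates.

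\subsection{Case C: Explicit potentials and one-way functions}

A family of instances indexed by $n$ is \emph{explicit} if $d,B\le\poly(n)$ and, for each $c$, Boolean circuits of polynomial size compute $\nabla V_t(x)$ to accuracy $n^{-c}$ for $|x|\le n^c$. In this subsection controllers are randomized Boolean circuits that read each state to finite precision. Their size counts all time steps. They may depend arbitrarily on the instance, so training is free.

We say that \emph{one-way functions exist} if there is a polynomial-size circuit family $F_n$ with the following property. For every $c$, every polynomial-size family of inverters finds a preimage of $F_n(\text{uniform input})$ with probability below $n^{-c}$ for infinitely many $n$.

A function is \emph{$k$-local} if each output depends on at most $k$ inputs and each input affects at most $k$ outputs. The next assumption is an exponential, bounded-degree form of Goldreich's conjecture \cite{Gold}.
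\begin{quote}
\textbf{(H)} There are constants $k,\gamma_0>0$ and $k$-local functions $F_n$ from $n$ bits to at most $kn$ bits such that, for large $n$, no circuit of size $2^{\gamma_0n}$ inverts $F_n$ with probability at least $2^{-\gamma_0n}$.
\end{quote}

\begin{theorem}\label{thm:C}
Let $\ptar=\cN(0,I_d)$.
\begin{enumerate}
\item[(i)] One-way functions do not exist if and only if every explicit family of convex instances has, for every $c$, polynomial-size $(n^{-c},n^{-c})$-solutions for all large $n$.
\item[(ii)] Under \textup{(H)} there are constants $\beta,c>0$ and an explicit family in $\cV(0,\beta)$, with $d=\Theta(n)$, such that for large $n$ every $(cd,c\sqrt d)$-solution has size at least $2^{cd}$.
\end{enumerate}
\end{theorem}

These lower bounds apply to finite-precision neural drifts with any architecture and training objective. By Theorem~\ref{thm:B}(i), the linear excess in part (ii) has the right order.

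\section{Discussion and Outlook}

Convexity suffices for simulating optimal trajectories. For controlling a particle under a hard terminal constraint, the variation of the curvature must also be compared with the precision of the target. Narrow mixture components allow a full solution without a harmonic ansatz. For a standard Gaussian target and polynomially large curvature, narrowing the target in advance is asymptotically the best efficient remedy in the worst case.

\subsection*{Future Directions}

\paragraph{(1) The threshold along typical paths.} Theorem~\ref{thm:A} is sharp for feedback at arbitrary states. Theorem~\ref{thm:C}(ii) needs a large constant curvature. We do not know whether near-optimal control from the origin becomes hard immediately below $\lambda_0$.

\paragraph{(2) Static potentials and other costs.} The potentials in Cases B and C depend on time, and our gaps are additive. Static potentials, optimal multiplicative ratios and non-quadratic control costs remain to be studied.

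\begin{thebibliography}{99}\small
\bibitem{GH} M. Chertkov, Generative stochastic optimal transport: Guided harmonic path-integral diffusion, arXiv:2512.11859, 2025.
\bibitem{DaiPra} P. Dai Pra, A stochastic control approach to reciprocal diffusion processes, \emph{Appl. Math. Optim.} 23, 1991.
\bibitem{Kappen} H. J. Kappen, Path integrals and symmetry breaking for optimal control theory, \emph{J. Stat. Mech.}, 2005.
\bibitem{HPID} H. Behjoo and M. Chertkov, Harmonic path integral diffusion, \emph{IEEE Access} 13, 2025.
\bibitem{Teter} A. Teter, W. Wang and A. Halder, Schr\"odinger bridge with quadratic state cost is exactly solvable, arXiv:2406.00503, 2024.
\bibitem{LQ} M. Chertkov, Analytic bridge diffusions for controlled path generation, arXiv:2605.02961, 2026.
\bibitem{GSBM} G.-H. Liu, Y. Lipman, M. Nickel, B. Karrer, E. Theodorou and R. T. Q. Chen, Generalized Schr\"odinger bridge matching, \emph{ICLR}, 2024.
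\bibitem{Gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun, Diffusion posterior sampling is computationally intractable, arXiv:2402.12727, 2024.
\bibitem{Song} M. J. Song, Cryptographic hardness of score estimation, arXiv:2404.03272, 2024.
\bibitem{BH} J. Bruna and J. Han, Posterior sampling with denoising oracles via tilted transport, preprint, 2024.
\bibitem{MRR} A. Moitra, A. Risteski and D. Rohatgi, Steering diffusion models with quadratic rewards: a fine-grained analysis, arXiv:2602.16570, 2026.
\bibitem{MV} A. Montanari and V. Vu, Computational bottlenecks for denoising diffusions, arXiv:2503.08028, 2025.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, \emph{J. Funct. Anal.} 22, 1976.
\bibitem{BGKL} H. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, Computational complexity of norm-maximization, \emph{Combinatorica} 10, 1990.
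\bibitem{GKK} A. Galanis, A. Kalavasis and A. V. Kandiros, On sampling from Ising models with spectral constraints, \emph{APPROX/RANDOM}, 2024.
\bibitem{HRVW} I. Haitner, O. Reingold, S. Vadhan and H. Wee, Inaccessible entropy, \emph{STOC}, 2009.
\bibitem{ACHV} R. Agrawal, Y.-H. Chen, T. Horel and S. Vadhan, Unifying computational entropies via Kullback--Leibler divergence, \emph{CRYPTO}, 2019.
\bibitem{Lift} S. Ganguly, G. Rapakoulias and P. Tsiotras, Lifted Schr\"odinger bridges for Gaussian mixture endpoints: Projection gaps and path-space obstructions, arXiv:2605.24795, 2026.
\bibitem{Gold} O. Goldreich, Candidate one-way functions based on expander graphs, ECCC TR00-090, 2000.
\bibitem{DK} A. Dalalyan and A. Karagulyan, User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient, \emph{Stochastic Process. Appl.} 129, 2019.
\bibitem{GJS} M. Garey, D. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, \emph{Theoret. Comput. Sci.} 1, 1976.
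\bibitem{NT} G. Nemhauser and L. Trotter, Properties of vertex packing and independence system polyhedra, \emph{Math. Programming} 6, 1974.
\bibitem{IL} R. Impagliazzo and M. Luby, One-way functions are essential for complexity based cryptography, \emph{FOCS}, 1989.
\end{thebibliography}

\appendix

\section{Green Functions for a Convex Potential}\label{app:green}

Fix $t<t'$ and put $\tau=t'-t$. Let $S(x,y)$ be the least action $\int_t^{t'}(\frac12|\dot\omega|^2+V_s(\omega_s))ds$ among paths from $x$ to $y$, and let $\omega^*$ be the minimizer. Write $\|\omega\|_\diamond$ for the uniform norm plus the $\frac13$-H\"older seminorm.

\begin{lemma}\label{lem:green}
Let $V\in\cV(\beta_-,\beta_+)$, and let $\omega$ be the $V$-bridge.
\begin{enumerate}
\item[(a)] In $(x,y)$, $\Phi-\Phi^{\beta_-}$ is convex and $\Phi-\Phi^{\beta_+}$ is concave. In particular, $\nabla\Phi$ is $2a(\beta_+,\tau)$-Lipschitz.
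\item[(b)] $0\le\Phi-S-\frac d2\log(2\pi\tau)\le\beta_+d/12$.
\item[(c)] $\|\omega-\omega^*\|_\diamond$ has Gaussian tails, uniformly in $x,y$. Each fixed moment of $\|\omega\|_\diamond$ is at most $\poly(d,B,|x|,|y|,1/\tau)$.
\item[(d)] We have
\[
\nabla_x\Phi=\frac{x-y}\tau+\E\!\int_t^{t'}\!\frac{t'-s}\tau\nabla V_s(\omega_s)ds,\qquad
\nabla_y\Phi=\frac{y-x}\tau+\E\!\int_t^{t'}\!\frac{s-t}\tau\nabla V_s(\omega_s)ds.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The harmonic bridge of stiffness $\beta$ is $\phi_sx+\alpha_sy+\xi_s$. Here $\phi_s=\sinh(\sqrt\beta(t'-s))/\sinh(\sqrt\beta\tau)$, $\alpha_s=\phi_{t+t'-s}$, and the law of the centered Gaussian process $\xi$ does not depend on $x,y$. Thus
\[
\Phi-\Phi^\beta=-\log\E\exp\Big(-\int\big(V_s-\tfrac\beta2|\cdot|^2\big)(\phi_sx+\alpha_sy+\xi_s)\,ds\Big).
\]
For $\beta=\beta_-$ the integrand is jointly log-concave in $(x,y,\xi)$. Marginals of log-concave functions are log-concave \cite{BL}, and we apply this to finite-dimensional approximations of $\xi$. For $\beta=\beta_+$ the integrand is log-convex in $(x,y)$, and H\"older's inequality applies. Finally, the Hessian of $\Phi^\beta$ has eigenvalues $a\pm b\in[0,2a]$.

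(b) Let $\xi$ now be a Brownian bridge from $0$ to $0$. A Cameron--Martin shift by $\omega^*$ and the Euler--Lagrange equation give
\[
G=(2\pi\tau)^{-d/2}e^{-S}\,\E e^{-Z(\xi)},\qquad
Z(\xi)=\int\big[V_s(\omega^*_s+\xi_s)-V_s(\omega^*_s)-\nabla V_s(\omega^*_s)\cdot\xi_s\big]ds.
\]
Since $0\le Z\le\frac{\beta_+}2\int|\xi|^2$, Jensen's inequality gives $e^{-\beta_+d/12}\le\E e^{-Z}\le1$.

(c) By the same formula, $\omega-\omega^*$ has density at most $e^{\beta_+d/12}$ with respect to the law of $\xi$. Also $\Pr(\|\xi\|_\diamond>r)\le Cde^{-cr^2/d}$. Let $\bar\omega$ be the straight path from $x$ to $y$. Strong convexity of the action gives $\|\dot\omega^*-\dot{\bar\omega}\|_{L^2}\le\int|\nabla V_s(\bar\omega_s)|ds\le B(1+|x|+|y|)$. These bounds imply (c).

(d) Write the Brownian bridge from $x$ to $y$ as $\bar\omega+\xi$ and differentiate the Feynman--Kac formula.
\end{proof}

By (a), $|\nabla_x\Phi|\le C(1+|x|+|y|)$. For $t>0$, restrict the Chapman--Kolmogorov integral for $G(0,0;1,y)$ at time $t$ to a unit ball around $x$. This gives $G(t,x;1,y)/G(0,0;1,y)\le Ce^{C|y|}$, locally uniformly in $x$. For $t=0$ the gradient bound gives this directly. Hence the probe is well defined and has Gaussian tails at every $(t,x)$. Together with (c), this justifies differentiating $\psi_t$ under the integral sign.

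\section{Algorithms}\label{app:alg}

In this appendix we normalize $V_t(0)=0$. A law \emph{can be sampled} if, at polynomial cost in $1/\epsilon$ and the relevant parameters, we can produce an output that couples to an exact sample within $\epsilon$ with probability $1-\epsilon$. We use \emph{can be estimated} in the same way for numbers and vectors.

Suppose that a law with polynomially bounded moments can be sampled. Then expectations of functions with polynomially bounded growth and local Lipschitz constants can be estimated. One first fixes the number of samples by Chebyshev's inequality, and then the accuracy of each sample.

\subsection{Log-concave sampling and bridges}

Let $U$ on $\R^D$ be $\kappa$-strongly convex with $L$-Lipschitz gradient, and let $\pi\propto e^{-U}$. By \cite[Theorem~1]{DK}, the Langevin iterates with step $h\le1/L$ have laws $\nu_j$ satisfying
\begin{equation}\label{eq:lmc}
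\mathcal W_2(\nu_j,\pi)\le(1-\kappa h)^j\mathcal W_2(\nu_0,\pi)+2(L/\kappa)\sqrt{hD}.
\end{equation}
The gradient step is a $(1-\kappa h)$-contraction, so gradient errors of size $\eta$ move the iterates by at most $\eta/\kappa$. With high probability the iterates stay in a ball of polynomial radius, and we stop the run otherwise. Thus $\pi$ can be sampled whenever $\nabla U$ can be estimated and $D,L,1/\kappa,|\nabla U(0)|$ are polynomially bounded.

\begin{lemma}\label{lem:bridge}
The $V$-bridge can be sampled in the uniform norm, and $\nabla\Phi$ can be estimated, at cost $\poly(d,B,|x|,|y|,1/\tau,1/\epsilon)$.
\end{lemma}

\begin{proof}
Let $Z=\int V_s(\omega_s)ds$, and let $Z_h$ be its Riemann sum with mesh $h$. Let $\Pi$ and $\Pi_h$ be the Brownian bridge reweighted by $e^{-Z}$ and $e^{-Z_h}$. The proof of Lemma~\ref{lem:green}(c) also applies to $\Pi_h$. Our regularity assumptions give $|Z-Z_h|\le\poly\cdot h^{1/3}(1+\|\omega\|_\diamond)^2$. Therefore
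\[
\KL(\Pi\|\Pi_h)+\KL(\Pi_h\|\Pi)=(\E_\Pi-\E_{\Pi_h})(Z_h-Z)\le\poly\cdot h^{1/3}.
\]
The grid marginal of $\Pi_h$ is strongly log-concave with polynomial parameters, so it can be sampled by \eqref{eq:lmc}. Linear interpolation has error at most $h^{1/3}\|\omega\|_\diamond$. Pinsker's inequality completes the first claim. The second follows from Lemma~\ref{lem:green}(d).
\end{proof}

Drawing $y\sim\ptar$ and then the bridge to $y$ proves Proposition~\ref{prop:paths}.

\subsection{From drift estimates to a controller}

\begin{lemma}\label{lem:ctrl}
There are $h,\eta\ge1/\poly(d,B,1/\epsilon)$ with the following property. Suppose that, at every time $t=jh<1$, a randomized estimator returns $u^*_t(x_t)$ within $\eta$ with probability at least $1-\eta$, when $x_t$ is drawn from $P^*$. Then these estimators, projected onto a ball of polynomial radius, form an $(\epsilon,\epsilon)$-solution.
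\end{lemma}

\begin{proof}
Write $\psi_t(x)$ as a Feynman--Kac expectation over the paths $x+W_s-W_t$, with terminal weight $\psi_1=\ptar/G(0,0;1,\cdot)$. Differentiating in $x$ shows that, under $P^*$,
\[
u_t\doteq u_t^*(x_t)=\E\Big[\nabla\log\psi_1(x_1)-\int_t^1\nabla V_s(x_s)ds\ \Big|\ x_{[0,t]}\Big].
\]
So $u_t-\int_0^t\nabla V_s(x_s)ds$ is a martingale. By Lemma~\ref{lem:green}, every fixed moment of $u_t$ is at most $\poly\doteq\poly(d,B)$. Summing the squared martingale increments over the grid gives
\[
\E\int_0^1|u_t-u_{h\lfloor t/h\rfloor}|^2dt\le\poly\cdot h.
\]
Let $\hat u$ be the piecewise constant estimate, projected onto the ball of integer radius $A$. Take $h=A^{-18}$ and $\eta=A^{-20}$. Using the twentieth moment of $u_t$ for the projection error,
\[
e^2\doteq\E_{P^*}\int|u_t-\hat u_t|^2dt\le\poly\cdot(h+A^{-18}+\eta^2+A^2\eta)\le\poly\cdot A^{-18}.
\]
By Girsanov's formula and Pinsker's inequality, the controlled law $Q$ is within $e$ of $P^*$ in total variation.

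The random cost $Z=\int(\frac12|\hat u|^2+V)$ and the variable $|x_1|^2$ have $L^2$ norm at most $\poly\cdot A^2$ under both laws. A maximal coupling therefore bounds both $|\E_QZ-\E_{P^*}Z|$ and the squared terminal Wasserstein error by $\poly\cdot A^2\sqrt e\le\poly\cdot A^{-5/2}$. Also $|\E_{P^*}Z-J^*|\le\poly\cdot e$. Take $A$ to be a sufficiently large polynomial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}(i)}

Put $U(y)=\Phi(t,x;1,y)-\Phi(0,0;1,y)$ and $q_n(y)=-\log\cN(y;\mu_n,\Sigma_n)$. By Lemma~\ref{lem:green}(a), $U+\frac{\lambda_t}2|y|^2$ is convex. Hence, for $\sigma\in[0,1]$, the density
\[
\pi_{n,\sigma}\propto\exp\big(-(1-\sigma)q_1-\sigma q_n-U\big)
\]
is $(\lambda-\lambda_t)$-strongly log-concave. It can be sampled by \eqref{eq:lmc} and Lemma~\ref{lem:bridge}.

The probe is the mixture of the $\pi_{n,1}$ with weights proportional to $\varrho_nZ_n$, where $Z_n=\int e^{-q_n-U}$. The identity
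\[
\log(Z_n/Z_1)=-\int_0^1\E_{\pi_{n,\sigma}}(q_n-q_1)\,d\sigma
\]
lets us estimate these weights to small relative error, by drawing $\sigma$ uniformly. So the probe can be sampled, and $u_t^*(x)$ can be estimated from \eqref{eq:probe}. If $\lambda>\lambda_0$ this works at every grid time, and Lemma~\ref{lem:ctrl} gives the controller. \qed

\subsection{Proof of Theorem~\ref{thm:B}(i)}

Let $\lambda'=1+\sqrt\beta$. Since $z\coth z\le1+z$, we have $\lambda'\ge\lambda_0+1$. Draw $\mu\sim\cN(0,(1-1/\lambda')I)$, and run the controller of Theorem~\ref{thm:A}(i) for the target $p_\mu=\cN(\mu,I/\lambda')$.

The average of $p_\mu$ is $\ptar$. In \eqref{eq:value}, the term containing $G$ is linear in the target. Therefore
\[
\E_\mu J^*(p_\mu)-J^*(\ptar)=\E_\mu\!\int p_\mu\log p_\mu-\int\ptar\log\ptar=\frac d2\log\lambda'.
\]
The terminal error is controlled by convexity of $\mathcal W_2^2$ under mixing. If $|\mu|$ exceeds a large polynomial radius, use $u=0$ instead. By the Gaussian tail of $\mu$, this changes the cost and the terminal error by at most $\epsilon/2$. \qed

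\section{Hardness Below the Threshold}\label{app:np}

We prove Theorem~\ref{thm:A}(ii). Constants $c,C>0$ may depend on the fixed numbers $\beta_\pm,t,\lambda$. Put
\[
a_\pm=a(\beta_\pm,1),\quad a_t=a(\beta_-,1-t),\quad b_t=b(\beta_-,1-t),\quad\Lambda=\lambda+a_t.
\]
The hypothesis gives $a_-<\Lambda<a_+$.

\subsection{A potential that is stiff on a polytope}

For a compact convex set $\cK\ni0$, define
\[
\Psi_\cK(x)=\max_{w\in\cK}\big(w\cdot x-\tfrac12|w|^2\big)=\tfrac12|x|^2-\tfrac12\operatorname{dist}(x,\cK)^2,\qquad
V=\tfrac{\beta_-}2|x|^2+(\beta_+-\beta_-)\Psi_\cK.
\]
The two expressions for $\Psi_\cK$ show that $V\in\cV(\beta_-,\beta_+)$. Let $S(y)$ be the least action from $(0,0)$ to $(1,y)$, and put
\[
\mathcal E(y)=\tfrac\Lambda2|y|^2-S(y),\qquad h_\cK(e)=\max_{w\in\cK}w\cdot e,\qquad r_\cK=\max_{w\in\cK}|w|.
\]
The function $S$ is convex. Harmonic trial paths give
\begin{equation}\label{eq:Sb}
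0\le S(y)\le\min\big\{\tfrac{a_+}2|y|^2,\ \tfrac{a_-}2|y|^2+Cr_\cK|y|\big\}.
\end{equation}

\begin{lemma}\label{lem:norm}
There is $c_*>0$, independent of $d$ and $\cK$, such that $\mathcal E(\sigma e)\ge-c_*h_\cK(e)^2$ for all unit vectors $e$ and all $\sigma\ge0$. Moreover, $\min\mathcal E=-c_*r_\cK^2$, attained at a point of norm at most $Cr_\cK$.
\end{lemma}

\begin{proof}
Let $s_r$ denote $S$ for $d=1$ and $\cK=[0,r]$. Then $s_r(\sigma)=r^2s_1(\sigma/r)$ for $r>0$, and $s_0(\sigma)=a_-\sigma^2/2$. For $0\le\sigma\le1$, the harmonic path of stiffness $\beta_+$ stays in $[0,1]$ and solves the Euler--Lagrange equation. By convexity it is the minimizer, so $s_1(\sigma)=a_+\sigma^2/2$. Thus
\[
c_*\doteq\max_{\sigma\ge0}\big(s_1(\sigma)-\tfrac\Lambda2\sigma^2\big)
\]
is positive. By \eqref{eq:Sb} it is finite and attained at some $\sigma_*$.

For $\sigma\ge0$ we have $\Psi_\cK(\sigma e)\le\Psi_{[0,h_\cK(e)]}(\sigma)$. The one-dimensional minimizing path is nonnegative, because taking its positive part does not increase the action. Placing it on the ray through $e$ gives $S(\sigma e)\le s_{h_\cK(e)}(\sigma)$. This proves the first claim.

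Now choose $e$ with $r_\cK e\in\cK$. Then $\Psi_\cK(x)\ge\Psi_{[0,r_\cK]}(x\cdot e)$. Projecting paths onto $e$ gives $S(\sigma e)\ge s_{r_\cK}(\sigma)$. Take $\sigma=r_\cK\sigma_*$.
\end{proof}

\subsection{The reduction}

It is NP-hard to decide whether a graph of maximum degree three has independence number $\iota\ge k$ \cite{GJS}. Take such a graph on the vertices $1,\dots,d-1$, with $d$ large and $1\le k<d$. Let
\[
\mathcal Z=\{w\in[0,1]^{d-1}:\ w_i+w_j\le1\text{ for every edge }ij\}.
\]
Every extreme point of $\mathcal Z$ has entries in $\{0,\frac12,1\}$ \cite{NT}. The vertices with value $\frac12$ have no neighbor with value $1$, and at least a quarter of them form an independent set. Hence $\max_{\mathcal Z}|w|^2=\iota$.

Add a coordinate numbered $0$, and choose a rational $r_0>0$ with $r_0^2\in[k-\frac23,k-\frac13]$. Set
\[
\cK_1=\operatorname{conv}\big((\{0\}\times\mathcal Z)\cup\{r_0e_0\}\big),\quad A=d^3,\quad \cK=A\cK_1,\quad L=d^{12},\quad x=-L\mathbf 1.
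\]
Choose a rational $\mu$ with $|\lambda\mu+b_tx|\le1$. The pyramid $\cK$ has polynomially many explicit facets, so $V$ and $\nabla V$ are computable by convex quadratic programming. All sizes are polynomial in $d$. Write $r=r_{\cK_1}$, so that $1\le r^2=\max(\iota,r_0^2)\le d$.

\paragraph{Step 1: the backward kernel sees only the soft curvature.} Let $D(x',y)=(\Phi-\Phi^{\beta_-})(t,x';1,y)$. It is nonnegative because $\Psi_\cK\ge0$. Suppose that every coordinate of $x'$ is at most $-L/2$. Consider the harmonic path $\phi_sx'+\alpha_sy$ of stiffness $\beta_-$, for which $\phi_s\ge c(1-s)$.

Since $\cK$ lies in the nonnegative orthant, $\Psi_\cK$ is at most $|y|^2/2$ along this path. It vanishes whenever $\phi_sL/2\ge|y|$. Using this trial path in Lemma~\ref{lem:green}(b),
\begin{equation}\label{eq:D}
0\le D(x',y)\le C(d+|y|^3/L).
\end{equation}
This holds on the ball of radius $L/2$ around $x$, and $D$ is convex in $x'$. Therefore
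\begin{equation}\label{eq:gradD}
|\nabla_xD(x,y)|\le C(d+|y|^3/L)/L.
\end{equation}

\paragraph{Step 2: the probe concentrates.} By \eqref{eq:harm}, \eqref{eq:D}, Lemma~\ref{lem:green}(b) and the choice of $\mu$,
\[
\pi_{t,x}\propto e^{-\mathcal E-f},\qquad -C(d+|y|)\le f(y)\le C(d+|y|+|y|^3/L).
\]
Define $\mathcal G=\{y:\mathcal E(y)\le-c_*A^2(r^2-\frac1{100d})\}$.

By convexity of $S$ and \eqref{eq:Sb}, $\mathcal E$ has local Lipschitz constant at most $C(1+|y|)$. On the unit ball around the minimizer in Lemma~\ref{lem:norm}, it follows that $\mathcal E+f\le-c_*A^2r^2+CA\sqrt d$. Outside a ball of radius $C'A\sqrt d$, \eqref{eq:Sb} gives $\mathcal E+f\ge c|y|^2$. Inside that ball, $f\ge-CA\sqrt d$. All volume factors are $e^{O(d\log d)}$. Hence
\begin{equation}\label{eq:conc}
\int_{\mathcal G^c}(1+|y|)^3\pi_{t,x}(y)\,dy\le\exp\Big(-\frac{c_*A^2}{100d}+CA\sqrt d\Big)=o(1).
\end{equation}

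\paragraph{Step 3: reading the answer.} Let $y\in\mathcal G$. By \eqref{eq:Sb}, $cA\le|y|\le CA\sqrt d$. Put $e=y/|y|$, and let $w$ be an extreme point of $\cK_1$ maximizing $w\cdot e$. Lemma~\ref{lem:norm} gives $(w\cdot e)^2\ge r^2-\frac1{100d}$. Consequently
\[
|w|^2\ge r^2-\frac1{100d},\qquad \Big|e-\frac w{|w|}\Big|^2\le\frac1{50d}.
\]
The first inequality forces $w=r_0e_0$ if $\iota<k$, and $w\in\{0\}\times\mathcal Z$ if $\iota\ge k$.

Let $\ell(y)=y_0-\sum_{i\ge1}y_i$. In the first case $\ell(w/|w|)=1$, and in the second $\ell(w/|w|)\le-1$. Since $\|\ell\|=\sqrt d$, we get $\ell(e)\ge\frac12$ or $\ell(e)\le-\frac12$, respectively. By \eqref{eq:conc}, the probe mean $\hat y$ satisfies $\ell(\hat y)\ge cA$ if $\iota<k$, and $\ell(\hat y)\le-cA$ otherwise.

Finally, \eqref{eq:probe} and \eqref{eq:gradD} give $u_t^*(x)=b_t\hat y-a_tx+o(1)$. An approximation of $u_t^*(x)$ within $1$ determines $\ell(\hat y)$ within $O(\sqrt d)=o(A)$, and so decides the instance. \qed

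\section{Planting a Function in a Convex Potential}\label{app:plant}

Constants in this appendix are absolute. Split the $d$ coordinates into input groups $\mathcal I_1,\dots,\mathcal I_g$ and a register $\mathcal J$. For each round $r\le g$ we are given a $k$-local function
\[
F^r:\{1,\dots,K\}^{\mathcal I_r}\to\{\pm1\}^{\mathcal J}.
\]
Let $N_{r,j}$ be the set of inputs on which output $j$ depends. Let $C_0$ be a large constant, take an integer $R$ with
\[
R\ge C_0gk,\qquad 2\le K\le e^{R/10},
\]
and put
\[
T=K^2R^{28},\qquad \beta_*=T^2R^4=K^4R^{60}.
\]

We work with the rescaled path $\omega(s)=\sqrt T\,x_{s/T}$, $s\in[0,T]$, whose target is $p=\cN(0,TI)$. A potential $\mathsf V_s$ in these units corresponds to $V_t(x)=T\mathsf V_{Tt}(\sqrt Tx)$. Costs are unchanged, and the Hessian of $V$ is $T^2$ times that of $\mathsf V$.

\subsection{The harmonic protocol}

Round $r$ has \emph{deadline} $s_r=T-5(g-r)-4$ and coupling interval $I_r=[s_r+2,s_r+3]$. Give each coordinate a piecewise constant stiffness $\beta_i(s)$:
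\begin{itemize}
\item in group $\mathcal I_r$, it is $R^2$ on $[s_r,s_r+1]$, $1$ on $I_r$, and $0$ elsewhere;
\item in the register, it is $R^2$ on every $[s_r+3,s_r+4]$, and $1$ elsewhere.
\end{itemize}
Let $\Pi^y$ be the corresponding harmonic bridge to $y$. Its coordinates are independent and have the form $\alpha_sy_i+\xi_i(s)$, where $\ddot\alpha=\beta_i\alpha$, $\alpha_0=0$ and $\alpha_T=1$. The centered Gaussian process $\xi_i$ has Cameron--Martin norm $\|f\|^2=\int(\dot f^2+\beta_if^2)$.

Write $\alpha^r$ for the profile of group $r$ and $\alpha^0$ for that of the register. Let $\mathsf C(s,s')$ be the covariance of a register coordinate, that is, the Dirichlet Green function of $-\partial_s^2+\beta_i$. We use three facts.
\begin{enumerate}
\item[(F1)] $\alpha^r\le2e^{-R/2}$ on $[0,s_r+\frac12]$, and $\alpha^0\le2e^{-R}$ on $[0,T-1]$. All profiles satisfy $0\le\dot\alpha_T\le2R$.
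\item[(F2)] On $I_r$ we have $\alpha^r\ge1/R$ and $\dot\alpha^r\le\alpha^r$.
\item[(F3)] $0\le\mathsf C(s,s')\le\frac12e^{-|s-s'|}$. If a stiff interval of the register separates $s$ from $s'$, then $\mathsf C(s,s')\le e^{-R}$. Also $\int_{I_r}\mathsf C(s_r,s)ds\ge c_1>0$.
\end{enumerate}

To verify them, note that a nonnegative nondecreasing solution grows by a factor of at least $\cosh(R\tau)$ across a stiff stretch of length $\tau$. Applied to $\alpha$, and to $\mathsf C(\cdot,s')$ on $[0,s']$, this gives the exponentially small bounds.

The ratio $v=\dot\alpha/\alpha$ solves $\dot v=\beta_i-v^2$, so $v(T)\le R\coth(RT)\le2R$. In group $r$, the free interval $[s_r+1,s_r+2]$ brings $v$ to at most $1$, and it stays so on $I_r$. Afterwards $\alpha^r$ is affine. Hence $1=\alpha_T^r\le e(1+5g)\alpha^r_{s_r+2}$, which gives (F2).

The remaining bounds in (F3) follow from the maximum principle. Compare with stiffness $1$ on the whole line, and with the Dirichlet problem on $[s_r-1,s_r+3]$.

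\subsection{The coupling}

Divide $\R$ into $K$ intervals of equal $\cN(0,T)$ mass. Let $\mathsf q$ give the index of the interval, applied coordinatewise. Each interval has length at least $R^{14}$. Choose a $C^2$ piecewise polynomial cutoff $\chi:\R\to[0,1]$ that vanishes within distance $R^6$ of the dividing points and equals $1$ beyond distance $2R^6$. We can arrange $|\chi'|\le CR^{-6}$ and $|\chi''|\le CR^{-12}$.

For $w=\pm1$, put $H(z,w)=R^6(1+w\tanh(z/R^5))$. Then
\begin{equation}\label{eq:H}
0\le H\le2R^6,\quad|\partial_zH|\le R,\quad|\partial_z^2H|\le R^{-4},\quad|H-R^6-Rwz|\le z^2/R^4.
\end{equation}
Define
\begin{equation}\label{eq:V}
\begin{aligned}
\mathsf V_s(x)&=\frac12\sum_i\beta_i(s)x_i^2-\sum_{r}\mathbf 1_{I_r}(s)\sum_{j\in\mathcal J}H_{r,j}(s,x),\\
H_{r,j}(s,x)&=H\big(x_j,F_j^r(\mathsf q(x/\alpha_s^r))\big)\prod_{i\in N_{r,j}}\chi(x_i/\alpha_s^r).
\end{aligned}
\end{equation}
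The cutoff vanishes near every jump of $F^r_j\circ\mathsf q$, so $\mathsf V_s$ is $C^2$. By (F2) and locality, the Hessian of the coupling has absolute row sums at most $C(k^2R^{-4}+kR^{-4}+R^{-4})\le\frac12$. On $I_r$ it involves only coordinates of stiffness $1$. Thus $\mathsf V_s$ is convex, and $V\in\cV(0,\beta_*)$.

By (F2), the instance has size $\poly(d,\beta_*)$. A query to $V$ can be answered with one evaluation of one function $F^r$.

\subsection{Near-optimal paths announce their destination}

For any path, put $Y=\omega(T)$ and $w^r=F^r(\mathsf q(Y))$. Let $\zeta_s^r=R\int_{I_r}\mathsf C(s,s')ds'$, so that $\sum_r\zeta^r_s\le R$. Define the fluctuation $\eta$ by
\begin{equation}\label{eq:ideal}
\omega_i=\alpha^rY_i+\eta_i\quad(i\in\mathcal I_r),\qquad
\omega_j=\alpha^0Y_j+\sum_r\zeta^rw_j^r+\eta_j\quad(j\in\mathcal J).
\end{equation}
Let $\tilde P$ be the path law under which $Y\sim p$, and $\eta$ is independent of $Y$ with the law of $\xi$.

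Let $\vartheta^r$ equal $1$ on $[0,s_r]$, decrease linearly to $0$ at $s_r+\frac12$, and vanish afterwards. Define $\hat P$ like $\tilde P$, with $(1-\vartheta^r)\alpha^r$ in place of $\alpha^r$ for each $r\ge1$. \emph{Under $\hat P$, the path up to time $s_r$ depends on the group-$r$ coordinates of $Y$ only through $w^r$.}

Call a pair $(r,j)$, with $j\in\mathcal J$, \emph{wrong} if $\operatorname{sign}\omega_j(s_r)\ne w_j^r$.

\begin{lemma}\label{lem:plant}
Let $Q$ be the law of a $(\Delta,\sqrt{d/\beta_*})$-solution for \eqref{eq:V}, with $\Delta\ge0$. Then
\[
\KL(Q\|\hat P)\le\Delta+\frac{C(\Delta+d)}R,\qquad
\E_Q\#\{\text{wrong pairs}\}\le\frac{C(\Delta+d)}R.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a cost identity.} Put $D=\KL(Q\|\tilde P)$. Given $Y=y$, the Cameron--Martin formula gives
\[
\log\frac{d\tilde P(\cdot\mid y)}{d\Pi^y}
=R\sum_{r,j}w_j^r\int_{I_r}(\omega_j-\alpha^0y_j)ds-\frac{R^2}2\sum_{r,r'}w^r\!\cdot w^{r'}\iint_{I_r\times I_{r'}}\mathsf C.
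\]
The terms with $r=r'$ in the last sum are constant. Let $G^0$ be the harmonic kernel from $(0,0)$ to time $T$, and put $\ell=\log(p/G^0)$. Then \eqref{eq:girs} becomes
\begin{equation}\label{eq:id}
J(u)=D+\E_Q[\ell(Y)+E_1+E_2]+\text{const},
\end{equation}
where
\begin{align*}
E_1&=\sum_{r,j}\int_{I_r}\big[H(\omega_j,w_j^r)-H_{r,j}(s,\omega)\big]ds,\\
E_2&=\sum_{r,j}\int_{I_r}\big[R^6+Rw_j^r(\omega_j-\alpha^0Y_j)-H(\omega_j,w_j^r)\big]ds
-\frac{R^2}2\sum_{r\ne r'}w^r\!\cdot w^{r'}\iint_{I_r\times I_{r'}}\mathsf C.
\end{align*}
These functions have at most quadratic growth, so $D$ is finite. Using $\tilde P$ as a competitor in \eqref{eq:value} gives, with the same constant,
\begin{equation}\label{eq:comp}
J^*\le\E_{\tilde P}[\ell(Y)+E_1+E_2]+\text{const}.
\end{equation}

\emph{Step 2: fluctuations.} Define
\[
Z=\frac{|Y|^2}T+\sum_r\Big(\int_{I_r}\sum_{i\in\mathcal I_r\cup\mathcal J}\eta_i^2\,ds+\sum_{j\in\mathcal J}\eta_j(s_r)^2\Big).
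\]
On a unit interval, $\sup f^2\le2\int(f^2+\dot f^2)$. So, under $\tilde P$, $Z$ is a nonnegative quadratic form in standard Gaussians with operator norm at most $C$ and trace at most $Cgd$. Hence $\log\E_{\tilde P}e^{cZ}\le Cgd$ for a small $c>0$. The entropy inequality
\begin{equation}\label{eq:dv}
\E_Qf\le\KL(Q\|P)+\log\E_Pe^f
\end{equation}
gives $\E_QZ\le C(D+gd)$.

\emph{Step 3: the error terms.} For $j\in\mathcal J$ we have $\omega_j^2\le3((\alpha^0Y_j)^2+R^2+\eta_j^2)$. With \eqref{eq:H}, (F1) and (F3), this gives
\[
|E_2|\le C(Z/R^2+d/R).
\]

Consider a term of $E_1$ at a time when $|\eta_i|<R^5$ for all $i\in N_{r,j}$. By (F2), $|\omega_i/\alpha^r-Y_i|<R^6$. Either a cutoff vanishes, or each $\omega_i/\alpha^r$ lies in the same interval as $Y_i$. In both cases the term is nonnegative. It is zero if, in addition, each such $Y_i$ is at distance at least $3R^6$ from the dividing points.

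Every term has absolute value at most $2R^6$, and every input occurs in at most $k$ terms. Using $\mathbf 1\{|\eta_i|\ge R^5\}\le\eta_i^2/R^{10}$, we obtain
\[
E_1\ge-\frac{2kZ}{R^4},\qquad
\E_{\tilde P}E_1\le2R^6kd\Big(\frac C{R^{10}}+\frac{6R^6K}{\sqrt{2\pi T}}\Big)\le\frac{Cd}R.
\]

Up to a constant, $\ell$ is a diagonal quadratic form with coefficients $\frac12(\dot\alpha_T-1/T)$. These have absolute value at most $R$. The terminal tolerance $\delta=\sqrt{d/\beta_*}$, measured in the original units, therefore gives
\[
|\E_Q\ell-\E_{\tilde P}\ell|\le RT\delta(2\sqrt d+\delta)\le3d/R.
\]
Subtracting \eqref{eq:comp} from \eqref{eq:id} now yields $\Delta\ge D-C(D+d)/R$. Hence $D\le\Delta+C(\Delta+d)/R$.

\emph{Step 4: passing to $\hat P$.} Given $Y$, the laws $\tilde P$ and $\hat P$ differ by the shift $f_i=\vartheta^r\alpha^rY_i$, $i\in\mathcal I_r$. Integration by parts and (F1) give
\[
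\|f\|^2=\sum_r\sum_{i\in\mathcal I_r}Y_i^2\int(\dot\vartheta^r\alpha^r)^2ds\le8e^{-R}|Y|^2.
\]
Under $\tilde P(\cdot\mid Y)$, the variable $\Lambda=\log(d\tilde P/d\hat P)$ is $\cN(\frac12\|f\|^2,\|f\|^2)$. Apply \eqref{eq:dv} to $R\Lambda$, conditionally on $Y$. This gives $\E_Q\Lambda\le D/R+R\,\E_Q\|f\|^2\le C(D+d)/R$. Since $\KL(Q\|\hat P)=D+\E_Q\Lambda$, the first claim follows.

\emph{Step 5: wrong pairs.} By (F3), $\zeta^r_{s_r}\ge c_1R$ and $\sum_{r'\ne r}\zeta^{r'}_{s_r}\le gRe^{-R}$. A wrong pair therefore has $|\alpha^0_{s_r}Y_j+\eta_j(s_r)|\ge c_1R/2$. There are at most $CZ/R^2$ such pairs, and Step 2 gives the second claim.
\end{proof}

\section{Lower Bounds and the Cryptographic Equivalence}\label{app:lower}

\subsection{Case B: Proof of Theorem~\ref{thm:B}(ii)}

\paragraph{The instance.} Choose $0<c\le\frac14$ with $180c<\epsilon\gamma$. Put $g=\lceil d^c\rceil$ and $R=\lceil d^{3c}\rceil$. Let $K$ be the largest power of two with $K^4R^{60}\le\beta$, and put $k=g\log_2K$. Then
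\begin{equation}\label{eq:K}
\log K=\Big(1-\frac{180c}\gamma-o(1)\Big)\frac{\log\beta}4,
\end{equation}
and the conditions of Appendix~\ref{app:plant} hold for large $d$.

Let $m=\lfloor d/(g^2+k)\rfloor$. Each of the $g$ input groups consists of $m$ \emph{blocks} of $g$ coordinates. The register consists of $m$ pieces of $k$ coordinates. Any remaining coordinates are unused inputs. There are $gm$ blocks, and $g^2m=(1-o(1))d$.

For each block $b$, choose an independent uniform bijection $F_b:\{1,\dots,K\}^g\to\{\pm1\}^k$. Let $F^r$ apply these bijections to the blocks of group $r$, each writing to its own piece of the register. This function is $k$-local.

Suppose that a controller with at most $N=\lfloor e^g\rfloor$ queries is a $(\Delta,\sqrt{d/\beta})$-solution for every choice of the bijections, where $\Delta=(1-\epsilon)\frac d4\log\beta$. We may give it, with each query, the corresponding values of the bijections. It then makes at most $N$ queries to each $F_b$.

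Write $Y_b$ for the terminal coordinates of block $b$, and $w_b=F_b(\mathsf q(Y_b))$. Let $\mathcal A_b$ be the event that $F_b$ is queried at $\mathsf q(Y_b)$ no later than the deadline of its round. This event is determined by the bijections, the seed and the path. It is therefore also defined under $\hat P$, by letting the controller read the path without acting on it. From now on, both $Q$ and $\hat P$ include the random bijections.

\paragraph{Under $Q$, almost all events $\mathcal A_b$ occur.} Let $\hat w_b$ be the sign pattern of the piece of the register belonging to $b$ at its deadline. By Lemma~\ref{lem:plant}, the expected number of blocks with $\hat w_b\ne w_b$ is $O(d\log d/R)=o(gm)$.

Suppose that $\hat w_b=w_b$ but $\mathcal A_b$ fails. Then $\hat w_b$ was not among the answers received by the deadline. Under $Q$ the path depends on $F_b$ only through the answers. Given the history at the deadline, the preimage of such a $\hat w_b$ is thus uniform on at least $K^g-N$ points. The later queries and the final value $\mathsf q(Y_b)$ hit it with probability at most $(N+1)/(K^g-N)=o(1)$. Consequently, $M\doteq\sum_b\mathbf 1_{\mathcal A_b}$ satisfies
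\[
\E_QM\ge(1-o(1))\,gm.
\]

\paragraph{Under $\hat P$, these events are rare.} The strings $w_b$ are now independent, uniform, and independent of the bijections. We may draw them first. Before its deadline, $F_b$ affects the run only through the answers to queries, by the defining property of $\hat P$.

We can therefore generate the experiment as follows. For each $b$, draw an independent uniform ordering of $\{\pm1\}^k$. Until the deadline, answer distinct queries to $F_b$ with successive entries of this ordering. At the deadline, complete $F_b$ uniformly, and draw $Y_b$ from its Gaussian law conditioned on $\mathsf q(Y_b)=F_b^{-1}(w_b)$.

The event $\mathcal A_b$ implies that $w_b$ is among the first $N$ entries of its ordering. These larger events are independent, and each has probability $\theta=N/K^g$. Hence $\E_{\hat P}\theta^{-M}\le2^{gm}$.

\paragraph{Conclusion.} Apply \eqref{eq:dv} to $M\log(1/\theta)$:
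\[
\KL(Q\|\hat P)\ge(1-o(1))\,g^2m(\log K-1)-gm\log2=(1-o(1))\,d\log K.
\]
Lemma~\ref{lem:plant}, averaged over the bijections, bounds the left side by $(1+o(1))\Delta$. This contradicts \eqref{eq:K} and the choice of $c$. \qed

\subsection{Case C: A controller gives an inverter}

\begin{lemma}\label{lem:inv}
In Appendix~\ref{app:plant}, take $g=1$, $K=2$ and $F^1=F$. A $(\Delta,\sqrt{d/\beta_*})$-solution of circuit size $s$, with $0\le\Delta\le d$, yields a circuit of size $\poly(s,d,R)$ that inverts $F$ with probability at least $\frac12\exp(-C(\Delta+d/R))$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $F(\text{uniform input})$, and let $\omega'$ be the path up to the deadline. Under $\hat P$, the string $w=F(\mathsf q(Y))$ has law $\nu$. Given $w$, the path $\omega'$ has an explicit Gaussian law $M_w$ that does not otherwise involve $F$.

On challenge $w$, the inverter draws a seed and a path $\omega'\sim M_w$, and feeds this path to the controller. It then simulates the controlled dynamics from the deadline to time $T$, and returns the input coordinates of $\mathsf q(Y)$.

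Let $Q'_\rho$ be the controlled law of $\omega'$ given the seed. Like $M_w$, it is equivalent to Wiener measure. Put $\bar M=\sum_w\nu(w)M_w$ and $\varphi(w,\omega')=\nu(w)\frac{dM_w}{d\bar M}(\omega')$. With $w=F(\mathsf q(Y))$ inside the expectations, the success probability is
\[
\mathsf p=\E_Q\Big[\nu(w)\frac{dM_w}{dQ'_\rho}(\omega')\Big].
\]
Jensen's inequality and data processing give $\log\mathsf p\ge\E_Q\log\varphi-\KL(Q\|\hat P)$. By \eqref{eq:dv},
\[
-\tfrac12\E_Q\log\varphi\le\KL(Q\|\hat P)+\log\E_{\hat P}\varphi^{-1/2}.
\]
Subadditivity of the square root and the arithmetic--geometric mean inequality give
\[
\E_{\hat P}\varphi^{-1/2}\le\sum_{w,w'}\sqrt{\nu(w)\nu(w')}\int\!\sqrt{dM_w\,dM_{w'}}\le\max_w\sum_{w'}\int\!\sqrt{dM_w\,dM_{w'}}.
\]
At the deadline, the register under $M_w$ is $\cN(\zeta w,\varsigma^2I)$, with $\zeta\ge c_1R$ and $\varsigma\le1$. Passing to this marginal can only increase the integrals. The last sum is therefore at most $(1+e^{-c_1^2R^2/2})^d\le e^{d/R}$.

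We obtain $\log\mathsf p\ge-3\KL(Q\|\hat P)-2d/R$, and Lemma~\ref{lem:plant} bounds the right side. The controller reads only finitely many bits, so Gaussian variables with $\poly(s,d,R)$ bits simulate the experiment within total variation $\frac12\exp(-C(\Delta+d/R))$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:C}(ii).} Plant the function $F_n$ from (H), so that $n\le d\le(k+1)n$. Take $R$ to be a large constant. Then $\beta=\beta_*$ is constant, and \eqref{eq:V} defines an explicit family. Choose $c\le\beta_*^{-1/2}$ small enough in terms of $k$ and $\gamma_0$. By Lemma~\ref{lem:inv}, a $(cd,c\sqrt d)$-solution of size below $2^{cd}$ would give an inverter of size at most $2^{\gamma_0n}$ and success probability at least $2^{-\gamma_0n}$. This contradicts (H). \qed

\subsection{Case C: Proof of Theorem~\ref{thm:C}(i)}

Suppose that the stated controllers exist, and let $F_n$ be any polynomial-size family. Plant $F_n$ with $k=d$ and $R=\lceil C_0d\rceil$, where $d$ is its total number of inputs and outputs. The resulting family is explicit. Lemma~\ref{lem:inv} with $\Delta=1$ inverts $F_n$ with constant probability for all large $n$. So one-way functions do not exist.

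Conversely, suppose that they do not exist. We use the theorem of Impagliazzo and Luby \cite{IL} in its standard non-uniform form. Under this hypothesis, for every polynomial-size family $f_n$ and every $c$, there are randomized polynomial-size circuits $A_n$ such that
\[
\big(A_n(f_n(\rho)),f_n(\rho)\big)\quad\text{and}\quad\big(\rho,f_n(\rho)\big)
\]
are within total variation $n^{-c}$, for uniform $\rho$ and all large $n$.

Take an explicit instance and the grid from Lemma~\ref{lem:ctrl}. The algorithms of Appendix~\ref{app:alg} tolerate inverse-polynomial errors, so they can be implemented by polynomial-size circuits. At $(t,x)=(0,0)$ the probe is the target. At a grid time $t\in(0,1)$, the pair $(x_t,x_1)$ has, under $P^*$, the density
\[
\varpi(x,y)=\ptar(y)\,\frac{G(0,0;t,x)\,G(t,x;1,y)}{G(0,0;1,y)}.
\]
By Lemma~\ref{lem:green}(a), $\nabla\log\varpi$ is $L$-Lipschitz with $L\le\poly(n)$. Integration by parts gives $\int|\nabla\varpi|\le\sqrt{2dL}$. Thus Gaussian smoothing at scale $\sigma$, or averaging over cubes of side $\sigma$, changes $\varpi$ by at most $\poly(n)\,\sigma$ in total variation.

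Run the sampler of Proposition~\ref{prop:paths} with accuracy $\sigma^2$, add Gaussian noise of scale $\sigma$ to the pair, and round to these cubes. The output is within $\poly(n)\,\sigma$ of the rounded pair in total variation. Apply the Impagliazzo--Luby theorem to the map from the random bits of this sampler to the rounded first entry. Including a random grid index in both input and output treats all grid times at once.

Given $x$, we round it, invert, and read off the second entry. Up to rounding, this yields a sampler whose total variation distance from $\pi_{t,x}$, averaged over $x=x_t$ under $P^*$, is below any prescribed inverse polynomial. Averaging estimates of $-\nabla_x\Phi(t,x;1,y)$ over independent calls, as in \eqref{eq:probe}, gives the drift estimators required by Lemma~\ref{lem:ctrl}. That lemma supplies the controller. \qed

\end{document}
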